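# The Price of Positivity: Projection Brings the Curse of Dimensionality Back to Adversarial Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial density estimation model of Yang and E, a density is trained against a random feature discriminator, and early stopping gives a dimension-independent error rate. The trained function may become negative, so the model also comes with a projected training rule. We show that this projection can destroy the rate. Starting from the uniform density, and for an open set of strictly positive targets that includes smooth ones, the smallest Wasserstein error along the entire projected trajectory has exact order $n^{-5/(2d+6)}$. The cause is a brief contact with zero, which leaves a kink that the discriminator can barely detect. With rough initializations allowed by the same hypothesis space, the error is at least of order $n^{-1/d}$. In both cases lazy projection keeps the density nonnegative and achieves $n^{-1/4}$.

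**Keywords:** adversarial density estimation, projected gradient flow, curse of dimensionality, early stopping, source condition.

## 1 Introduction

A generative model receives $n$ samples from a distribution $P_*$ and must return a distribution close to $P_*$. Yang and E [18] isolated the role of the GAN discriminator in this task by replacing the generator with a density $p$ on $[0,1]^d$. When a random feature discriminator is trained to optimality, the density follows a kernel gradient flow. If $p_*-p_0$ lies in the discriminator's RKHS, they obtain an error $O(n^{-1/6})$ by early stopping.

They define two training rules:

1. **Plain flow.** The function $p_t$ may take negative values. It is projected onto the probability densities once, after training.

2. **Projected flow.** The projection is applied at every instant, so $p_t$ is always a density.

The second rule is the more natural one for a GAN, whose discriminator needs samples from the current model. The gap between the empirical and population trajectories satisfies the same bound for both rules [18, Proposition 1], but the generalization theorem [18, Theorem 2] covers only the first. The omission looks harmless. The target satisfies the constraint, so a projection never increases the $L^2$ distance to it.

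We ask whether it really is harmless: *does keeping the model a probability density cost samples?* It does. For an open set of strictly positive targets and the uniform initialization, the $W_2$ errors are as follows.

| Training rule | A density at all times | Early-stopping error |
|---|---|---|
| plain | no | $O(n^{-1/4})$ |
| projected | yes | $\asymp n^{-5/(2d+6)}$ at the best stopping time |
| lazily projected | yes | $O(n^{-1/4})$ |

Thus an error $\epsilon$ requires about $\epsilon^{-(2d+6)/5}$ samples with projection, and at most about $\epsilon^{-4}$ without it.

The mechanism is simple. Low frequencies are learned first, so the density can overshoot and reach zero even where the target is positive. The projection adds mass there, and the added mass has a kink along a hypersurface. The density then leaves zero, but the kink stays. The discriminator needs a time $r^{-(d+3)}$ to remove it at scale $r$, and in that time it also fits the sampling noise at scale $r$. The two errors balance at $r=n^{-1/(d+3)}$.

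Section 2 sets up the model. Section 3 states the lower bounds, and Section 4 treats lazy projection. The proofs are in Section 5, and Section 6 discusses what remains open.

### 1.1 Related work

- **Adversarial density estimation.** The closest work is [18]. Wasserstein gradient flows of kernel losses preserve positivity by transporting mass, and their convergence rates are studied in [5]. Those are different dynamics from the one considered here.

- **Projected Landweber iteration.** The projected flow is the continuous-time form of this classical method for constrained inverse problems, and $p_*-p_0\in\mathcal H$ is the standard source condition. Eicke [7] proved weak convergence and stability. The survey [6] reviews the theory, and its limitations motivated the alternative schemes in [19]. We know of no earlier result showing that the projection destroys the rate under a source condition, or identifying the rate that replaces it. Dimension-dependent rates for optimization over measures appear in [4], where they come from singular minimizers. Here the minimizer can be smooth and positive, and the algorithm creates the singularity.

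- **Lazy projection.** The distinction between greedy and lazy projection is familiar in online learning [20, 8]. For inverse problems the lazy scheme goes back to [7], and rates for the corresponding dual flow are proved in [10, 1]. Proposition 3 adapts these known arguments and serves as our benchmark.

- **ReLU kernels.** We use the identification of their RKHS with a Sobolev space [12]. The cubic singularity of the kernel is computed for uniformly distributed biases in [2].

## 2 Problem Setting

Let $\Omega=[0,1]^d$, with $L^2$ norm $\|\cdot\|$, and let $\Delta\subset L^2(\Omega)$ be the set of probability densities. We identify a density $p$ with its measure $P$. The empirical distribution is $P_*^{(n)}$, and $\xi=P_*^{(n)}-P_*$ is the sampling error. Unless they are written explicitly, constants may depend on $d$, the kernel and the target, but never on $n$ or $t$.

### 2.1 Function representation

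As in [18], the discriminator's kernel is
$$k(x,y)=\mathbb E_{\rho_0(w,b)}[\sigma(w\cdot x+b)\,\sigma(w\cdot y+b)].$$
Here $\sigma$ is the ReLU, and the support of $\rho_0$ lies in $\{\|w\|_1+|b|\le1\}$ and contains all directions. The RKHS $\mathcal H$ is dense in $C(\Omega)$. We have $0\le k\le1$, and functions in the unit ball of $\mathcal H$ are 1-Lipschitz and bounded by 1.

For a signed measure $\mu$, write
$$K\mu=\int k(\cdot,y)\,d\mu(y),\qquad \|\mu\|_k=\|K\mu\|_{\mathcal H}.$$
Then $\mathbb E\|\xi\|_k^2\le1/n$ and $\|P-Q\|_k\le W_1(P,Q)\le W_2(P,Q)$.

We call $\rho_0$ **smooth** if
$$k(x,y)=\int_{S^d}\sigma(\theta\cdot(x,1))\,\sigma(\theta\cdot(y,1))\,\varrho(\theta)\,d\theta$$
for a positive $\varrho\in C^\infty(S^d)$. One example is the uniform distribution on a small Euclidean sphere, which gives a multiple of the usual kernel of Gaussian ReLU features. For smooth $\rho_0$, [12, Theorem 2.5] gives
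$$\mathcal H=H^s(\Omega),\qquad s=\frac{d+3}{2},\tag{1}$$
with equivalent norms. That theorem treats constant $\varrho$, and a weight bounded above and below gives an equivalent norm.

### 2.2 Training rule

Let $Q$ be $P_*$ or $P_*^{(n)}$. The plain flow is $\dot p_t=K(Q-p_t)$. The projected flow is
$$\dot p_t=\Pi_{T_{p_t}\Delta}K(Q-p_t),\qquad\text{equivalently}\qquad \dot p_t\in K(Q-p_t)-N_\Delta(p_t),\tag{2}$$
where $T_p\Delta$ and $N_\Delta(p)$ are the tangent and normal cones. This is the gradient flow of $\frac12\|Q-p\|_k^2$ restricted to $\Delta$, and it has a unique solution for each $p_0\in\Delta$ [3]. The population and empirical trajectories are denoted by $p_t$ and $p_t^{(n)}$.

### 2.3 Test loss

The error is measured in $W_2$. For mean-zero $f$, let $\|f\|_{-1}=\sup\{\langle f,\varphi\rangle:\|\nabla\varphi\|\le1\}$. Densities on $\Omega$ with values in $[m,M]$ satisfy [14, §5.5.2]
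$$M^{-1/2}\|p-q\|_{-1}\le W_2(P,Q)\le m^{-1/2}\|p-q\|_{-1}.\tag{3}$$
If only $q\ge m$ is assumed, the upper bound holds with an extra factor 2 [13]. The Poincaré inequality then gives
$$W_2(P,Q)\le\frac{2}{\pi\sqrt m}\|p-q\|.\tag{4}$$
We use (4) in place of the linear comparison of $W_2$ with $L^2$ in [18]. Without a lower bound on the density, that comparison holds for $W_1$ but not for $W_2$.

## 3 Projected Training

### 3.1 Generalization error

**Theorem 1 (Sharp curse of dimensionality).** *Let $d\ge3$, let $\rho_0$ be smooth, and let $p_0\equiv1$. There is a nonempty open subset $\mathcal U$ of $\{p\in\mathcal H:\int p=1\}$, consisting of strictly positive densities and containing $C^\infty$ ones, such that the following holds for every $p_*\in\mathcal U$.*

1. *After a finite time the population trajectory of (2) stays bounded away from zero. As $t\to\infty$,*
$$\|p_t-p_*\|\asymp t^{-\frac{3}{2d+6}},\qquad W_2(P_t,P_*)\asymp t^{-\frac{5}{2d+6}}.$$

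2. *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
$$c\,n^{-\frac5{2d+6}}\ \le\ \inf_{t\ge0}W_2\big(P_t^{(n)},P_*\big)\ \le\ C\,n^{-\frac5{2d+6}}.$$

For the same targets, the plain flow has training error $\|p_t-p_*\|\le\|p_*-p_0\|_{\mathcal H}/\sqrt t$ [18]. The target in Theorem 1 does not depend on $n$. The infimum covers every stopping rule, including those that know $P_*$.

### 3.2 The full hypothesis space

The guarantee of [18] requires only that $\|p_*-p_0\|_{\mathcal H}$ be bounded. Over this larger class the projected flow can be as slow as the empirical distribution, and no smoothness of $\rho_0$ is needed to show it.

**Theorem 2 (Erasure).** *Let $\rho_0$ be any distribution as in Section 2.1. There are $c>0$ and $g$ with $\|g\|_{\mathcal H}\le1$ such that the following holds. For every $n$ there are densities $p_0$ and $p_*=p_0+g$, with values in $[c,3]$, for which*
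$$\inf_{0\le t\le e^n}W_1\big(P_t^{(n)},P_*\big)\ge c\,n^{-1/d}$$
*with probability tending to one as $n\to\infty$.*

The mechanism here is different. The initialization already has the correct fine structure, which the plain flow preserves. The projected flow erases it wherever the density is pushed to zero.

## 4 Lazy Projection

Positivity can be kept without this loss. Accumulate the discriminators, and project only when reading off the density:
$$\dot\Phi_t=K\big(P_*^{(n)}-p_t\big),\qquad p_t=\Pi_{\mathcal C}(p_0+\Phi_t),\qquad\Phi_0=0.\tag{5}$$
This is a Lipschitz ODE in $\mathcal H$. The choice $\mathcal C=\Delta$ gives lazy projection, and $\mathcal C=L^2(\Omega)$ gives the plain flow.

**Proposition 3 (Early stopping).** *Let $B=\|p_*-p_0\|_{\mathcal H}\in(0,\infty)$. For either choice of $\mathcal C$, the solution of (5) satisfies*
$$\|p_t-p_*\|^2\le\frac{(B+t\|\xi\|_k)^2}{t}+\frac{t\|\xi\|_k^2}{4}.$$
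*In particular, $\mathbb E\|p_t-p_*\|^2\le5B/\sqrt n$ at $t=B\sqrt n$.*

Since $\Pi_\Delta$ is nonexpansive, (4) shows that both rules have $W_2$ error $O(n^{-1/4})$ on all the examples of Theorems 1 and 2. For $d\ge8$ this is polynomially smaller than the best error of the projected flow.

## 5 Proofs

Let $\Pi_0$ subtract the mean, and put $A=\Pi_0K\Pi_0$. As long as the positivity constraint is inactive, (2) reads $\dot p=A(Q-p)$.

### 5.1 The reflection formula

**Lemma 4.** *Let $p_t$ solve (2).*

*(a) The loss $\|Q-p_t\|_k$ is nonincreasing, and $\|\dot p_t\|\le1$. If $\dot q_t\in K(Q-q_t)+f_t-N_\Delta(q_t)$, then $\frac d{dt}\|p_t-q_t\|\le\|f_t\|$.*

*(b) We have $p_t=Y_t+R_t$, where*
$$Y_t=p_0+\int_0^tA(Q-p_{t'})\,dt'-\int_\Omega R_t,\qquad R_t(x)=\max_{t'\le t}\big(-Y_{t'}(x)\big)_+.\tag{6}$$

*Proof.* Part (a) follows from the gradient flow structure, the bound $|K(Q-p)|\le1$, and the monotonicity of $K+N_\Delta$.

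For (b), note that $v\in N_\Delta(p)$ exactly when $\operatorname{ess\,sup}v\le\langle v,p\rangle$. This means that $v$ is a constant minus a function $\nu\ge0$ with $\nu p=0$. Conservation of mass determines the constant, so
$$\dot p_t=A(Q-p_t)+\nu_t-\int_\Omega\nu_t.$$
Put $R_t=\int_0^t\nu_{t'}dt'$. For almost every $x$, the function $R_t(x)$ starts at zero, is continuous and nondecreasing, keeps $Y_t(x)+R_t(x)$ nonnegative, and grows only when this sum vanishes. By Skorokhod's lemma [11, Lemma 3.6.14], the only such function is the running maximum in (6). ∎

### 5.2 Spectral estimates

In Sections 5.2–5.6, $\rho_0$ is smooth and $d\ge3$. Let $(\lambda_j,e_j)$ be orthonormal eigenpairs of $A$ on mean-zero functions, and write $f_j=\langle f,e_j\rangle$. By (1), interpolation and duality, mean-zero functions satisfy
$$\|f\|_{\mathcal H}^2\asymp\sum\lambda_j^{-1}f_j^2,\qquad\|\nabla f\|^2\asymp\sum\lambda_j^{-1/s}f_j^2,\qquad\|f\|_{-1}^2\asymp\sum\lambda_j^{1/s}f_j^2.\tag{7}$$
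In particular, $e^{-tA}$ is bounded on $\mathcal H$ uniformly in $t$. Also $\mathcal H\subset C^1(\Omega)$, because $s>d/2+1$.

The linear response to the sampling error is
$$\Xi_t=\int_0^te^{-t'A}A\xi\,dt'=\int G_t(\cdot,y)\,d\xi(y),\qquad G_t(x,y)=\sum(1-e^{-t\lambda_j})e_j(x)e_j(y).$$

**Lemma 5 (Noise).** *For $t\ge1$, we have $\sum(1-e^{-t\lambda_j})\lesssim t^{d/(2s)}$. For every fixed $\Lambda$, $\sup_{t\le\Lambda n}\|\Xi_t\|_\infty\to0$ in probability.*

*Proof.* The function $f=G_t(\cdot,x)$ satisfies $\|f\|^2\le G_t(x,x)$ and $\|f\|_{\mathcal H}^2\lesssim tG_t(x,x)$. The Gagliardo–Nirenberg inequality gives
$$G_t(x,x)=f(x)\lesssim\|f\|^{1-d/(2s)}\|f\|_{\mathcal H}^{d/(2s)}\lesssim G_t(x,x)^{1/2}\,t^{d/(4s)}.$$
Thus $G_t(x,x)\lesssim t^{d/(2s)}$, and integrating over $x$ proves the first claim.

For $t\le\Lambda n$, the variable $\Xi_t(x)$ is a centered average of $n$ independent terms whose size and variance are both $O(n^{d/(2s)})$. By Bernstein's inequality, its modulus exceeds a fixed level with probability at most $2\exp(-cn^{3/(2s)})$. Since $\|\dot\Xi_t\|_{\mathcal H}\lesssim1$, the function $\Xi$ is $O(n)$-Lipschitz in $(t,x)$. A union bound over a grid of polynomial size finishes the proof. ∎

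### 5.3 The linear flow in the interior

To decide where the density touches zero, we need pointwise information about $e^{-tA}$. We obtain it from a standard parametrix construction.

**Lemma 6.** *The kernel $k$ is $C^2$, and the following hold.*

*(a) If $f$ is supported in a fixed compact set $\Omega'\subset\Omega^\circ$, then $\sup_{t\ge0}\|e^{-tA}f\|_\infty\lesssim\|f\|_{C^{1/2}}$.*

*(b) There is a smooth positive function $a$ on $\Omega$ such that, for $\chi\in C_c^\infty(\Omega^\circ)$ and $\ell\to0$,*
$$e^{-tA}\big[\chi\cos(x_1/\ell)\big]=\chi(x)\,e^{-a(x)\tau}\cos y+O(\ell),\qquad\tau=t\ell^{2s},\quad y=x_1/\ell,$$
*uniformly in $t\ge0$ and $x\in\Omega$. For bounded $\tau$, the first two derivatives of the error in $(\tau,y)$ are also $O(\ell)$.*

*Proof.* **The symbol.** Write $\theta=(\omega,-b)/\sqrt{1+b^2}$ with $\omega\in S^{d-1}$, and put $\tilde\varrho(\omega,b)=\varrho(\theta)(1+b^2)^{-s}$. With $u=\omega\cdot x$ and $v=\omega\cdot y$,
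$$k(x,y)=\int_{S^{d-1}}\int_{-\infty}^{\min(u,v)}(u-b)(v-b)\,\tilde\varrho(\omega,b)\,db\,d\omega.$$
The average of the inner integrals taken up to $u$ and up to $v$ is smooth. The actual inner integral exceeds this average by $|u-v|^3q$, where
$$q=\frac12\int_0^1\alpha(1-\alpha)\,\tilde\varrho\big(\omega,u+\alpha(v-u)\big)\,d\alpha.$$
Hence $k$ is a smooth function plus $\Gamma(x,y,x-y)$, with $\Gamma(x,y,z)=\int|\omega\cdot z|^3q\,d\omega$.

The function $\Gamma$ is homogeneous of degree 3 in $z$. It is smooth for $z\ne0$, as one sees by rotating $\omega$. So $k$ is $C^2$, and it is the kernel of a classical pseudodifferential operator of order $-d-3=-2s$ [16, Chapter 7, §2]. Since $(|u|^3)''''=12\delta_0$, the principal symbol is $a(x,\hat\eta)|\eta|^{-2s}$, where $\hat\eta=\eta/|\eta|$ and
$$a(x,\hat\eta)=(2\pi)^{d-1}\big[\tilde\varrho(\hat\eta,\hat\eta\cdot x)+\tilde\varrho(-\hat\eta,-\hat\eta\cdot x)\big]>0.$$

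Let $\mathcal X=\mathcal H\cap C^2(\Omega)$. The operator $A$ maps measures boundedly into $\mathcal X$. The symbol expansion [9, §18.1] shows that for every $N$, all sufficiently large $J$, $\varphi\in C_c^\infty(\Omega^\circ)$ and $|\eta|\ge1$,
$$A(\varphi e^{i\eta\cdot x})=e^{i\eta\cdot x}\sum_{j<J}|\eta|^{-2s-j}L_j\varphi+O_{\mathcal X}(|\eta|^{-N}).$$
Here the $L_j$ are differential operators with coefficients smooth in $(x,\hat\eta)$, and $L_0=a(x,\hat\eta)$. The error is controlled by finitely many derivatives of $\varphi$. The two factors $\Pi_0$ affect only the error, because a compactly supported wave packet has mean $O(|\eta|^{-\infty})$.

**The parametrix.** With $\tau=t|\eta|^{-2s}$, solve successively
$$\partial_\tau c_j+L_0c_j=-\sum_{i=1}^jL_ic_{j-i},\qquad c_0|_{\tau=0}=\chi,\qquad c_j|_{\tau=0}=0\quad(j\ge1).$$
Each $c_j$ is supported in $\operatorname{supp}\chi$ and equals $e^{-a\tau}$ times a polynomial in $\tau$. All its derivatives are therefore $O(e^{-c\tau})$.

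Put $m_t=\sum_{j<J}|\eta|^{-j}c_j$. For large $J$, the residual $f_t=(\partial_t+A)(m_te^{i\eta\cdot x})$ and its time derivative are $O_{\mathcal X}(|\eta|^{-N}e^{-c\tau})$. Duhamel's formula gives
$$e^{-tA}(\chi e^{i\eta\cdot x})=m_te^{i\eta\cdot x}+r_t,\qquad\sup_{t\ge0}\|r_t\|_{\mathcal H}\lesssim|\eta|^{2s-N}.\tag{8}$$
For bounded $\tau$, the equation $\dot r=-Ar-f$ with $r_0=0$ also shows that $r=O(|\eta|^{4s-N})$ in $C^2$, jointly in $(t,x)$. Taking $\eta=(\pm1/\ell,0,\dots,0)$ and $N$ large proves (b).

For (a), choose $\chi=1$ on $\Omega'$, and a compactly supported smooth cutoff $\phi(\eta)$ equal to 1 for $|\eta|\le1$. Split
$$f=\chi\,\phi(D)f+\chi\,(1-\phi(D))f.$$
The first term has $\mathcal H$ norm $O(\|f\|_\infty)$. By Fourier inversion and (8), $e^{-tA}$ maps the second term to $\mathrm{Op}((1-\phi)m_t)f+O_{\mathcal H}(\|f\|_\infty)$. The symbols $(1-\phi)m_t$ are bounded in $S^0_{1,0}$ uniformly in $t$. Operators with such symbols are uniformly bounded on $C^{1/2}$ [15, Chapter VI, §5]. ∎

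### 5.4 Overshoot

**Lemma 7.** *There are a mean-zero $g\in C^\infty(\Omega)$, constants $T,\kappa>0$ and a compact set $\Omega'\subset\Omega^\circ$ such that $Z_t=(1-e^{-tA})g$ has the following properties.*

*(a) $\min_{t,x}Z=-1$, whereas $g\ge-1+\kappa$. Moreover, $Z_t(x)\ge-1+\kappa$ if $t\ge T$ or $x\notin\Omega'$.*

*(b) At each minimizer $(t_0,x_0)$, the Hessian of $Z$ in $(t,x_1)$ is positive definite, and $t_0$ is the only time with $Z_t(x_0)=-1$.*

*Proof.* Fix $\chi\in C_c^\infty(\Omega^\circ)$ with $0\le\chi\le1$ and $\max\chi=1$. Take
$$g=\chi(x)\big(-\cos y+\tfrac14\cos2y\big),\qquad y=x_1/\ell.$$
Then $g\ge-3/4$. Subtracting the mean changes $g$ by $o(1)$ and leaves $Z$ unchanged. Lemma 6(b) gives $Z=\chi(x)\,\zeta(a(x)\tau,y)+O(\ell)$, where
$$\zeta(\tau,y)=-(1-e^{-\tau})\cos y+\tfrac14(1-e^{-\alpha\tau})\cos2y,\qquad\alpha=2^{-2s}.$$

For $\tau>0$, the function $\zeta$ is strictly decreasing in $\cos y$. Its minimizers in $y$ are thus the points of $2\pi\mathbb Z$, where $\zeta_{yy}=e^{-\alpha\tau}-e^{-\tau}>0$ and $\zeta_{\tau y}=0$. Next,
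$$\zeta(\tau,0)=-\tfrac34+e^{-\tau}-\tfrac14e^{-\alpha\tau}$$
has a unique critical point $\tau_0$. It is a nondegenerate minimum, with value strictly below $-3/4=\zeta(\infty,0)$.

As $\ell\to0$, the minimum of $Z$ therefore tends to $\zeta(\tau_0,0)$. It stays separated from the values of $g$, from the values of $Z$ at large $\tau$, and from those outside $\operatorname{supp}\chi$. Every minimizer satisfies
$$\chi(x)=1-o(1),\qquad a(x)\tau=\tau_0+o(1),\qquad y\in2\pi\mathbb Z+o(1).$$
On this region the Hessian of $Z$ in $(\tau,y)$ is positive definite, by the derivative estimate in Lemma 6(b). This also makes the minimizing time unique. Fix a small $\ell$ and divide $g$ by $|\min Z|$. ∎

### 5.5 The kink

For a small $\delta>0$, put
$$\mathcal U=\Big\{1+(1+\delta)g+\psi\ :\ \textstyle\int\psi=0,\ \|\psi\|_{\mathcal H}<\delta^2\Big\},\qquad F_t=1+(1+\delta)Z_t.$$
Every density in $\mathcal U$ is at least $\kappa/2$. The function $F$ is the linear trajectory for $\psi=0$. It is $C^2$ in $(t,x)$, it is bounded, and its minimum is $-\delta$.

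**Lemma 8 (Brief contact).** *Let $p_*\in\mathcal U$ and $\|\xi\|_k\le\delta^2$. The population case is included by setting $\xi=0$. As $\delta\to0$, uniformly in $p_*$ and $\xi$,*
$$\sup_{t\le T}\|Y_t-F_t\|_{\mathcal H}=o(\delta).\tag{9}$$
*For small $\delta$, $R_T$ is supported in $\Omega'$. Furthermore, as long as $\sup_{t'\le t}\|\Xi_{t'}\|_\infty\le\kappa/4$,*
$$p^{(n)}_{T+t}=p_*+e^{-tA}\big(p_T^{(n)}-p_*\big)+\Xi_t,\qquad\kappa/2\le p^{(n)}_{T+t}\le C.\tag{10}$$

*Proof.* Let $E=Y-F$. By (6),
$$E_t=tA(\psi+\xi)-\int_0^tA(E_{t'}+R_{t'})\,dt'-\int_\Omega R_t.$$
Since $R_t$ is nondecreasing, Gronwall's inequality gives $\|E_t\|_{\mathcal H}\le C(\delta^2+\|R_t\|_{L^1})$ for $t\le T$, with $C$ independent of $\delta$.

Let $\Omega_\delta=\{x:\min_{t\le T}F_t(x)\le\delta\}$. This set lies in $\Omega'$ for small $\delta$. As $\delta\downarrow0$, it decreases to $\{x:\min_tZ_t(x)=-1\}$. By Lemma 7(b) and compactness, the latter set meets each line parallel to the $x_1$-axis in finitely many points. Hence $|\Omega_\delta|\to0$.

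As long as $\|E\|_\infty\le\delta$, formula (6) gives $R_t\le2\delta\mathbf 1_{\Omega_\delta}$, and therefore
$$\|E_t\|_{\mathcal H}\le C\delta(\delta+2|\Omega_\delta|)=o(\delta).$$
By continuity these bounds persist up to time $T$. This proves (9) and the support statement.

The functions $Y_t$, $t\le T$, are bounded in $C^2$ independently of $\delta$, so $R_T$ has a bounded Lipschitz constant. Together with $R_T\le2\delta$, this gives $\|R_T\|_{C^{1/2}}=O(\sqrt\delta)$. The right side of the identity in (10) equals
$$F_{T+t}+\psi+e^{-tA}(E_T-\psi)+e^{-tA}R_T+\Xi_t.$$
By Lemmas 6(a) and 7(a), it is bounded above and is at least $\kappa-O(\sqrt\delta)-\kappa/4\ge\kappa/2$. It solves $\dot p=A(Q-p)$ and stays in $\Delta$. By uniqueness it is the projected flow. ∎

For the population trajectory, put
$$u=p_T-p_*,\qquad S(r)=\sum_{\lambda_j\le r^{2s}}u_j^2.$$
Thus $S(r)$ is the energy of the error at length scales below $r$.

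**Lemma 9 (Spectrum of the kink).** *Fix $\delta$ sufficiently small. There are $c,C,L>0$ such that*
$$S(r)\le Cr^3\quad\text{for all }r>0,\qquad S(r)-S(r/L)\ge cr^3\quad\text{for all small }r.$$

*Proof.* Since $u-R_T=Y_T-p_*\in\mathcal H$, the issue is the regularity of $R=R_T$.

**Upper bound.** The function $R$ is compactly supported, and it is a maximum of functions bounded in $C^2$. So it is Lipschitz and semiconvex, and $\nabla R\in L^\infty\cap BV$. It follows that $\|\nabla R(\cdot+z)-\nabla R\|_{L^2(\mathbb R^d)}^2\lesssim|z|$, and hence
$$\int_{|\eta|>1/r}|\hat R|^2\lesssim r^3.$$
For $r\le1$ we can thus write $u$ as a term of $L^2$ norm $O(r^{3/2})$ plus a term of $\mathcal H$ norm $O(r^{3/2-s})$. By (7), $S(r)\lesssim r^3$, and this bound is trivial for $r>1$. Summing over dyadic scales also gives
$$\sum_{\lambda_j>r^{2s}}\lambda_j^{-1}u_j^2\lesssim r^{3-2s}.\tag{11}$$

**Transversality.** Write $x=(x_1,x')$, and fix a minimizer $(t_0,x_0)$ of $Z$. By Lemma 7 we can choose intervals $I$ and $J$ centered at $t_0$ and $x_{0,1}$, independent of $\delta$, such that for $x'$ near $x_0'$:

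- $Z$ is strongly convex in $(t,x_1)$ on $I\times J$;
- $Z\ge-1+c$ if $x_1\in J$ and $t$ is outside the middle half of $I$;
- $Z\ge-1+c$ at the right endpoint of $J$, for every $t$.

Choose a ball $B'$ around $x_0'$, depending on $\delta$, on which $F(t_0,x_{0,1},x')\le-\delta/2$. Fix $x'\in B'$ and suppress it from the notation.

By (9), $\min_{t\le T}Y_t$ is negative at $x_{0,1}$ and positive at the right endpoint of $J$. Let $\gamma$ be its last zero in $J$, and choose $t_1$ with $Y_{t_1}(\gamma)=0$. Then $F(t_1,\gamma)=o(\delta)$, so $t_1$ lies in the middle half of $I$.

At both $(t_0,x_{0,1})$ and $(t_1,\gamma)$, the value of $F$ is within $O(\delta)$ of its minimum. By strong convexity the two points are $O(\sqrt\delta)$ apart. The second value exceeds the first by at least $\delta/3$, so convexity gives
$$|\nabla_{t,x_1}F(t_1,\gamma)|\ge c\sqrt\delta,$$
with $c$ independent of $\delta$.

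On the other hand, $Y_t(\gamma)\ge0$ for all $t\le T$, so $F(t,\gamma)\ge F(t_1,\gamma)-o(\delta)$. Since $\partial_t^2F$ is bounded, this forces $\partial_tF(t_1,\gamma)=o(\sqrt\delta)$. Using (9) and $\mathcal H\subset C^1$, we obtain $|\partial_1Y_{t_1}(\gamma)|\ge c\sqrt\delta/2$. The derivative is positive, because $Y_{t_1}>0$ to the right of $\gamma$.

Now fix $\delta$. Since $R\ge-Y_{t_1}$ and $Y_{t_1}$ is bounded in $C^2$, there is $c'>0$, uniform over $x'\in B'$, with
$$R\ge c'(\gamma-x_1)\ \text{ on }[\gamma-c',\gamma],\qquad R=0\ \text{ on }[\gamma,\gamma+c'].\tag{12}$$

**Lower bound.** Let $D_r$ be the forward difference of order $\lceil s\rceil$ and step $r$ in the variable $x_1$. For small $r$ and $x_1\in(\gamma-r,\gamma)$, (12) shows that $D_rR(x)=\pm R(x)$. Hence $\|D_rR\|_{L^2(J\times B')}\gtrsim r^{3/2}$.

For any $f$ we have $\|D_rf\|_{L^2(J\times B')}\lesssim\min(\|f\|,r^s\|f\|_{\mathcal H})$. Apply this to $u-R$ and to the two parts of $u$ on either side of the eigenvalue $(Mr)^{2s}$. By (11),
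$$r^{3/2}\lesssim r^s+S(Mr)^{1/2}+M^{3/2-s}r^{3/2}.$$
For a large fixed $M$, this gives $S(r)\gtrsim r^3$ for all small $r$. Finally, choose $L$ so large that $S(r/L)\le CL^{-3}r^3\le S(r)/2$. ∎

### 5.6 Proof of Theorem 1

Put $h=t^{-1/(2s)}$. For every $\beta\ge0$ and large $t$, Lemma 9 gives
$$\sum\lambda_j^{\beta/s}e^{-2t\lambda_j}u_j^2\asymp h^{3+2\beta}.\tag{13}$$
The upper bound is a dyadic sum, and the lower bound uses the band $(h/L)^{2s}<\lambda_j\le h^{2s}$. Part 1 follows from (10) with $\xi=0$, from (13) with $\beta=0$ and $\beta=1$, and from (3) and (7).

For Part 2, let
$$r=n^{-1/(2s)},\qquad h=(\Lambda n)^{-1/(2s)},\qquad v=p_T^{(n)}-p_T,$$
where $\Lambda\ge1$ will be chosen below. We must show that the optimal error has order $r^{5/2}$. Lemma 4(a) gives $\|v\|\le T\|\xi\|_k$. By Lemmas 5 and 8, with probability tending to one,
$$p^{(n)}_{T+t}-p_*=e^{-tA}(u+v)+\Xi_t\qquad\text{for all }t\le\Lambda n,\tag{14}$$
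and these densities are bounded above and below. The coefficients $\xi_j=\int e_j\,d\xi$ satisfy $\mathbb E\xi_j^2\lesssim1/n$. We apply Markov's inequality finitely many times below, with constants depending on $\varepsilon$.

**Upper bound.** Take $t=n$ in (14). We have $\|e^{-nA}u\|_{-1}\lesssim r^{5/2}$ by (13), and $\|v\|\lesssim n^{-1/2}\le r^{5/2}$. By Lemma 5, at most $O(z^{-d})$ eigenvalues exceed $z^{2s}$. Since $d\ge3$, a dyadic sum gives
$$\mathbb E\|\Xi_n\|_{-1}^2\lesssim\frac1n\sum\lambda_j^{1/s}\min(1,n\lambda_j)^2\lesssim\frac{r^{2-d}}n=r^5.$$
The upper bound now follows from (3).

**Late times, from $T+\Lambda n$ onward.** By (14),
$$\big\|P^{(n)}_{T+\Lambda n}-P_*^{(n)}\big\|_k^2=\sum\lambda_je^{-2\Lambda n\lambda_j}(u_j+v_j-\xi_j)^2.$$
The contributions of $u$ and $v$ are $O(h^{3+2s})$ and $O(n^{-2})$. Since $\lambda e^{-2t\lambda}\le(1-e^{-t\lambda})/t$, Lemma 5 bounds the expected contribution of $\xi$ by $O(h^3/n)$. The loss is nonincreasing, so for large $n$,
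$$\big\|P_t^{(n)}-P_*^{(n)}\big\|_k\le C\Lambda^{-3/(4s)}r^{3/2+s}\qquad\text{for all }t\ge T+\Lambda n,\tag{15}$$
with $C$ independent of $\Lambda$. This remains true if the density touches zero again.

Partition $\Omega$ into equal cubes of side comparable to $r$. Let $\varphi_i$ be rescaled copies of a fixed smooth bump with values in $[0,1]$, one supported in each cube, and put $X=\sum_i|\int\varphi_i\,d\xi|$. Each integral has second moment $\asymp r^d/n$. Its fourth moment is $O((r^d/n)^2)$, because $nr^d\ge1$. Hence
$$\mathbb EX\gtrsim r^{-d}(r^d/n)^{1/2}=r^{3/2}.$$
Changing one sample changes $X$ by at most $2/n$, and $n^{-1/2}=o(r^{3/2})$. By McDiarmid's inequality, $X\ge cr^{3/2}$ with probability tending to one.

The function $f=\sum_i\operatorname{sign}(\int\varphi_i\,d\xi)\,\varphi_i$ has Lipschitz constant $O(1/r)$, and $\|f\|_{\mathcal H}\lesssim r^{-s}$ by (1). Therefore
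$$W_1\big(P_t^{(n)},P_*\big)\gtrsim r\Big(X-Cr^{-s}\big\|P_t^{(n)}-P_*^{(n)}\big\|_k\Big).$$
Fix $\Lambda$ large. By (15), the right side is $\gtrsim r^{5/2}$ for all $t\ge T+\Lambda n$.

**Intermediate times, from $T$ to $T+\Lambda n$.** Let $f$ be the projection of $u$ onto the band $(h/L)^{2s}<\lambda_j\le h^{2s}$, normalized in $L^2$. This function is deterministic, and $\|\nabla f\|\lesssim1/h$. Lemma 9 gives $\langle f,e^{-tA}u\rangle\gtrsim h^{3/2}$ for all $t\le\Lambda n$.

The other terms in (14) are smaller. We have $|\langle f,e^{-tA}v\rangle|\lesssim n^{-1/2}$. Since $\|Ae^{-tA}f\|\le1/(\Lambda n)$,
$$\mathbb E\sup_{t\le\Lambda n}|\langle f,\Xi_t\rangle|\le\int_0^{\Lambda n}\mathbb E\Big|\int Ae^{-tA}f\,d\xi\Big|\,dt\lesssim n^{-1/2}.$$
As $n^{-1/2}=o(h^{3/2})$, we obtain $\|p_{T+t}^{(n)}-p_*\|_{-1}\gtrsim h^{5/2}\asymp r^{5/2}$ for all $t\le\Lambda n$. Now apply (3).

**Early times, up to $T$.** By monotonicity of the loss,
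$$W_1\big(P_t^{(n)},P_*\big)\ge\big\|P_T^{(n)}-P_*^{(n)}\big\|_k-\|\xi\|_k\ge\|u\|_k-O(n^{-1/2}).$$
Here $\|u\|_k>0$, since $u\ne0$ by Lemma 9. The three ranges cover all $t\ge0$. ∎

### 5.7 Proof of Theorem 2

We use a random-sign construction in the style of Assouad's lemma [17]. The new step is to show that the flow forgets signs that were given to it at initialization.

**Construction.** Since $A\ne0$, some continuous mean-zero $g$ has $Ag(x_0)<0$ at an interior point $x_0$. Adding a thin spike and subtracting its mean makes $g(x_0)>0$ as well. By density and scaling, we may assume $g\in\mathcal H$ and $\|g\|_{\mathcal H}\le1/2$. Choose a cube $U$ with $|U|\le1/2$, and $c_1>0$, such that
$$g\ge0\quad\text{and}\quad Ag\le-3c_1\qquad\text{on }U.$$
Put $T=c_1/2$ and $\vartheta=c_1T/3$. Let $q$ be the density that equals $2\vartheta$ on $U$ and is constant elsewhere.

Divide $U$ into $N$ cubes of side $r$, with $20n\le N\lesssim n$. Let $\psi_j$ equal $+1$ and $-1$ on the two halves of the $j$-th cube. For $\beta\in\{\pm1\}^N$, define
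$$p_0^\beta=q+\vartheta\sum_j\beta_j\psi_j,\qquad p_*^\beta=p_0^\beta+g.$$
Both densities take values in $[\vartheta,3]$. Draw $\beta$ uniformly, and then draw the sample from $p_*^\beta$. Let $p_t^\beta$ be the empirical trajectory. Let $\hat p_t$ be the trajectory for the same sample started from $p_0^{(1,\dots,1)}$, so that $\hat p$ depends only on the sample.

**Erasure.** For measures $\mu$ of total mass zero, $|A\mu|\le2\|\mu\|_k$. Since the speed of the flow is at most 1,
$$A(p_*^\beta-p_t^\beta)\le-3c_1+2T=-2c_1\qquad\text{on }U,\text{ for }t\le T.$$
In particular, $W_1(P_t^\beta,P_*^\beta)\ge c_1$ for $t\le T$.

With probability $1-O(1/n)$ we have $2\|\xi\|_k\le c_1$. On this event (6) gives $\dot Y_t\le-c_1$ on $U$ for $t\le T$. Since $Y_0\le3\vartheta=c_1T$ there, we conclude that $p_T^\beta=0$ on $U$.

Let $\iota$ be the map that reflects each cube with $\beta_j=-1$, exchanging its halves, and fixes all other points. It is a measure-preserving involution that moves points by at most $r$. The path $p_t^\beta\circ\iota$ starts at $\hat p_0$. Since $k$ is 1-Lipschitz in each variable, this path solves (2) with an extra forcing term bounded by $3r$. At time $T$ we have $p_T^\beta\circ\iota=p_T^\beta$. Applying Lemma 4(a) before and after $T$ gives
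$$\|p_t^\beta-\hat p_t\|\le3Tr\qquad\text{for all }t\ge T.\tag{16}$$

**Lower bound.** Let $\varphi_j$ be $\psi_j$ times the distance to the boundary of the corresponding half-cube. Every sum $\sum\pm\varphi_j$ is 1-Lipschitz and bounded by $r$. Put
$$b=\vartheta\langle\varphi_j,\psi_j\rangle\asymp r^{d+1},\qquad a_j(t)=\langle\varphi_j,\hat p_t-q-g\rangle.$$
By (16), for $t\ge T$,
$$W_1(P_t^\beta,P_*^\beta)\ge\sum_j|a_j(t)-\beta_jb|-3Tr^2.\tag{17}$$

At least $19n$ cubes contain no sample point. Their signs do not enter the likelihood, so given the sample they are independent and uniform. The numbers $a_j(t)$ depend only on the sample. For fixed $t$, Hoeffding's inequality shows that at least a quarter of the empty cubes have $\beta_ja_j(t)\le0$, except with probability $e^{-19n/8}$. Each such cube contributes at least $b$ to (17), so the sum is $\gtrsim nb\asymp r$.

Take a union bound over a grid of spacing $r$ in $[T,e^n]$. Between grid points the sum changes by at most $r^2$. Thus $W_1\gtrsim r\asymp n^{-1/d}$ on all of $[0,e^n]$, with probability tending to one. Some fixed $\beta$ has at least the average probability of this event. ∎

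### 5.8 Proof of Proposition 3

Put $\phi_t=\Phi_t-(p_*-p_0)$, so that $p_t=\Pi_{\mathcal C}(p_*+\phi_t)$. Define
$$V(\phi)=\max_{q\in\mathcal C}\Big\{\langle\phi,q-p_*\rangle-\tfrac12\|q-p_*\|^2\Big\}.$$
At $\phi_t$ the maximizer is $p_t$, and $\nabla V=p_t-p_*$. The projection inequality $\langle\phi_t,p_t-p_*\rangle\ge\|p_t-p_*\|^2$ gives
$$\tfrac12\|p_t-p_*\|^2\le V(\phi_t)\le\langle\phi_t,p_t-p_*\rangle.$$

By (5),
$$\frac d{dt}\tfrac12\|\phi_t\|_{\mathcal H}^2=\int\phi_t\,d\xi-\langle\phi_t,p_t-p_*\rangle\le\|\xi\|_k\|\phi_t\|_{\mathcal H}-V(\phi_t).$$
Hence $\|\phi_t\|_{\mathcal H}\le B+t\|\xi\|_k$ and $\int_0^tV\le\frac12(B+t\|\xi\|_k)^2$. We also have
$$\frac d{dt}V(\phi_t)\le\|\xi\|_k\|p_t-p_*\|_k-\|p_t-p_*\|_k^2\le\tfrac14\|\xi\|_k^2.$$
Therefore $V(\phi_t)\le\frac1t\int_0^tV+\frac t8\|\xi\|_k^2$, which is the first claim. The second follows from $\mathbb E\|\xi\|_k^2\le1/n$. ∎

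## 6 Discussion

The results suggest three conclusions.

- A discriminator of low complexity delays memorization because it responds slowly to fine structure. For the same reason, it is slow to repair fine structure that the training rule creates or erases.

- A constraint can determine the final rate even when it is inactive at the target and at the stopping time. In Theorem 1, the population trajectory meets the constraint only during a bounded time interval.

- The loss comes from how positivity is enforced. Lazy projection keeps its state in $p_0+\mathcal H$, so its kink disappears when the density leaves zero. The projected flow stores the kink in its state.

### 6.1 Other targets

Theorem 1 gives the exact rate on an open set of targets, with constants that depend on $d$. It cannot hold for all targets, since the population flow never touches zero when $\|p_*-1\|_{\mathcal H}$ is small. We do not know whether the same rate is generic among positive targets for which contact occurs, or whether some smooth target gives a slower rate from the uniform initialization.

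### 6.2 Other training rules

Our proofs concern continuous-time training with an optimal discriminator. Discrete steps and one-time-scale training have reflection formulas similar to (6), and their exact rates remain to be determined.
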